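\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Sk}{\mathbb{S}^N_{skew}}
\newcommand{\Aad}{\mathfrak{A}_{ad}}
\newcommand{\Abar}{\overline{\mathfrak{A}}_{ad}}
\newcommand{\Res}{\mathcal{R}_f}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wto}{\stackrel{w}{\rightarrow}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\supp}{supp}

\title[Relaxation of an $L^2$-Control Problem in Coefficients]
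{Exact Relaxation of the $L^2$-Control Problem in Skew-Symmetric Coefficients for a Linear Elliptic Equation in Dimension $N\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study optimal control in the coefficients of a linear elliptic Dirichlet problem on a bounded Lipschitz domain of $\R^N$, $N\ge3$. The symmetric part of the control is uniformly elliptic, bounded, and bounded in $BV$, while the skew-symmetric part is restricted only through its $L^2$-norm. We compute the least asymptotic $L^2$-norm with which bounded controls can produce a prescribed weak limit of the control and of finitely many states. The answer involves the supremum of the residual of the equation over an explicit convex set of nonlinear test functions. For one state this supremum is a Benamou--Brenier transport action in which the value of the state plays the role of time. We deduce the closure of the set of solution operators with skew-symmetric parts in a ball of $L^2$, the relaxed control problem, and necessary optimality conditions for each of its solutions. In an example with smooth data, the unique relaxed optimal state solves no equation of the form $-\dv(M\nabla y)=f$. The formula fails for $N=2$.
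\end{abstract}

\maketitle

The subject of this paper is the optimal control problem (OCP)
\begin{equation}\label{0.1}
\left\{
\begin{array}{c}
\displaystyle\text{Minimize } I(A,y)=\|y-y_d\|^2_{L^2(\Omega)}+\int_\Omega S\nabla y\cdot\nabla y\,dx+\nu\int_\Omega|B|^2\,dx\\[1.5ex]
\text{subject to}\quad -\dv(A\nabla y)=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\[1ex]
A=S+B,\qquad S\in\mathfrak{A}_1,\qquad B\in L^\infty(\Omega;\Sk).
\end{array}
\right.
\end{equation}
Here $\Omega\subset\R^N$, $N\ge3$, is a bounded Lipschitz domain and $\nu>0$. The class $\mathfrak{A}_1$ consists of the symmetric matrices $\alpha\Id\le S\le\beta\Id$ whose entries satisfy a given bound on the total variation. The matrix $B$ is skew-symmetric, and $|B|^2=\sum_{i<j}b_{ij}^2$. We allow $m$ right-hand sides $f=(f^1,\dots,f^m)$, and hence $m$ states governed by the same control. For $\alpha=\beta=1$ the equation describes diffusion in an incompressible flow with stream matrix $B$ \cite{FP}.

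The cost controls $B$ only in $L^2$. At this level of integrability the Dirichlet problem may have several weak solutions, as Zhikov showed \cite{Zh}; see \cite{Su} for conditions that exclude this. Horsin and Kogut \cite{HK} (see also \cite{HKW}) introduced the control problem for such coefficients, with the same class $\mathfrak{A}_1$ and the same first two terms of the cost. They proved existence when $B$ is confined to a \emph{strongly compact} subset of $L^2$ and has a fixed $L^2$-majorant, and they derived optimality conditions under further hypotheses. Our aim is to find out what the problem becomes when the compact set and the majorant are removed and only the $L^2$-norm remains.

Control problems in coefficients without compactness need not have solutions \cite{Mu}. For uniformly bounded coefficients they are relaxed by $H$-convergence \cite{MT}, although even then the relaxed cost is explicit only in special cases \cite{CD,BCM}. For unbounded symmetric coefficients, thin fibres create nonlocal limit equations \cite{BeBo}. Camar-Eddine and Seppecher \cite{CS} described all limits in dimension three when no bound is imposed, and Briane and Casado-D\'iaz \cite{BC1,BC2} gave bounds that preserve locality. For the compliance with an $L^1$-cost, Bouchitt\'e and Buttazzo \cite{BoBu} found a link with the Monge--Kantorovich problem, using a min-max structure that \eqref{0.1} does not have. To our knowledge, the relaxation of \eqref{0.1} was not known, even for $S=\Id$ and $m=1$.

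Our main result, Theorem~\ref{Th main}, is the formula
\begin{equation}\label{0.2}
\min\ \liminf_{k\to\infty}\int_\Omega|B_k|^2dx=\int_\Omega|B|^2dx+\alpha\sup_{\phi}\Big\{\langle f,\phi(\cdot,y)\rangle-\int_\Omega A\nabla y\cdot\nabla[\phi(\cdot,y)]\,dx\Big\}.
\end{equation}
It holds for all $S\in\mathfrak{A}_1$, $B\in L^2$, $y\in H^1_0(\Omega;\R^m)$ and $f\in H^{-1}(\Omega;\R^m)$. The minimum is taken over sequences of admissible pairs of \eqref{0.1} converging weakly to $(A,y)$, and equals $+\infty$ if there are none. The supremum is taken over smooth maps $\phi(x,\xi)$ with bounded derivatives that are gradients in $\xi\in\R^m$, vanish on $\partial\Omega\times\{0\}$, and satisfy
\[
\big(\phi(x,\xi)-\phi(x',\xi')\big)\cdot(\xi-\xi')\le d(x,x')^2,
\]
where $d$ is the geodesic distance in $\Omega$.

The lower bound is proved in Section~\ref{Sec 2}. In Section~\ref{Sec 3} we show that skew-symmetric controls can imitate conductors joining distant points, at a price proportional to their squared length. This combines the fibres of \cite{BeBo,CS} with the enhancement of diffusion by shear flows \cite{Ta,AM}. The central step is in Section~\ref{Sec 4}, where the conductors are selected by a feedback law. The resulting tracking error turns out to be a Lipschitz function of the position and the target state, by a device close to Minty's parametrization of monotone sets \cite{Mi}, and it supplies the map $\phi$. We then obtain the relaxed OCP and the closure of the set of solution operators under an $L^2$-bound.

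In Section~\ref{Sec 5} we prove that, for $m=1$, the supremum in \eqref{0.2} is a minimal action in the sense of Benamou and Brenier \cite{BeBr}. Time is the value of the state, which is added as a variable as in kinetic formulations \cite{LPT}. Section~\ref{Sec 33} gives optimality conditions for every solution of the relaxed problem. One of them is a two-point inequality; inequalities of a related kind occur in the design of membranes \cite{BoBo}. Section~\ref{Sec 7} shows that no local state equation can relax \eqref{0.1}, and that \eqref{0.2} is false in the plane. We do not determine the planar relaxation, and we keep the $BV$-bound on the symmetric part throughout.

\section{Notation and Preliminaries}\label{Sec 1}

Throughout, $\Omega\subset\R^N$ is bounded, open and connected, with Lipschitz boundary, and $N\ge3$ except in Remark~\ref{Rem plane}. We write $d(x,x')$ for the infimum of the lengths of curves in $\Omega$ joining $x$ to $x'$. Then $|x-x'|\le d(x,x')\le C_\Omega|x-x'|$.

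\medskip\noindent\textit{Skew-symmetric matrices.}
On the space $\Sk$ of skew-symmetric $N\times N$ matrices we use $B:B'=\sum_{i<j}b_{ij}b'_{ij}$ and $|B|^2=B:B$. The corresponding $L^2$-norm is $\|B\|_2$. For $a,b\in\R^N$ we put $a\wedge b=a\otimes b-b\otimes a$. Thus
\[
Bb\cdot a=B:(a\wedge b),\qquad |a\wedge b|^2=|a|^2|b|^2-(a\cdot b)^2,\qquad |Bb|\le|B||b|.
\]
For a general matrix field, $\|Z\|_F^2=\int_\Omega\sum_{i,j}z_{ij}^2\,dx$. Integration by parts gives
\begin{equation}\label{korn}
\|DV-(DV)^t\|_2^2=\|DV\|_F^2-\int_\Omega(\dv V)^2dx\le\|DV\|_F^2\qquad\forall\,V\in H^1_0(\Omega;\R^N).
\end{equation}
Let $P_n$ be the operator on $L^1(\Omega;\Sk)$ that averages over the intersections of $\Omega$ with the dyadic cubes of side $2^{-n}$. Its range $\mathbb{V}_n$ is finite-dimensional. The elements of $\bigcup_n\mathbb{V}_n$ are called step matrices.

\medskip\noindent\textit{The space of states.}
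We fix $m\ge1$ and set $\Y=H^1_0(\Omega;\R^m)$, with $\|y\|=\|\nabla y\|_{L^2}$. The norm of the dual space $\Y^*$ is $\|\cdot\|_*$. Differential operators act on each component, and
\[
A\nabla y\cdot\nabla p=\sum_{i=1}^mA\nabla y^i\cdot\nabla p^i,\qquad \nabla p\wedge\nabla y=\sum_{i=1}^m\nabla p^i\wedge\nabla y^i .
\]
If $\phi:\overline\Omega\times\R^m\to\R^m$ is Lipschitz and $y\in\Y$, then $\phi(\cdot,y)-\phi(\cdot,0)\in\Y$. Hence $\phi(\cdot,y)\in\Y$ if and only if $\phi(\cdot,0)=0$ on $\partial\Omega$.

If $\mathcal L:\Y\to\Y^*$ is bounded and linear, and $\langle\mathcal Lz,z\rangle\ge\alpha\|z\|^2$ with $\alpha>0$, then $\mathcal L$ is invertible and
\begin{equation}\label{stab}
\|\mathcal L^{-1}f-z\|\le\alpha^{-1}\|f-\mathcal Lz\|_*\qquad\forall\,z\in\Y,\ f\in\Y^*.
\end{equation}
For a bounded matrix field $M$ with symmetric part at least $\alpha\Id$, we denote by $y(M)\in\Y$ the solution of $-\dv(M\nabla y)=f$. By \eqref{stab}, $\|y(M)\|\le\alpha^{-1}\|f\|_*$, and $y(M_k)\to y(M)$ strongly if $M_k\to M$ boundedly and almost everywhere.

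\medskip\noindent\textit{$H$-convergence.}
We use the following facts from \cite{MT}, which do not require symmetry. A uniformly bounded and uniformly coercive sequence $M_k$ has a subsequence that $H$-converges to some $M$, and then $y(M_k)\rightharpoonup y(M)$. Two $H$-convergent sequences that agree on an open set have the same limit there. Finally, if $M_k$ $H$-converges to $M$, $u_k\rightharpoonup u$ in $H^1(O)$ and $\dv(M_k\nabla u_k)=0$ in an open set $O\subset\Omega$, then $M_k\nabla u_k\rightharpoonup M\nabla u$ in $L^2(O;\R^N)$.

\section{Setting of the Relaxed Problem and the Lower Bound}\label{Sec 2}

Fix $0<\alpha\le\beta$, $c_0>0$, $\nu>0$, $f\in\Y^*$ and $y_d\in L^2(\Omega;\R^m)$. As in \cite{HK}, let
\[
\mathfrak A_1=\big\{S=[s_{ij}]=S^t:\ \alpha\Id\le S\le\beta\Id\ \text{a.e. in }\Omega,\quad TV(s_{ij})\le c_0\ \ \forall\, i,j\big\},
\]
where $TV$ is the total variation in $\Omega$. This set is convex and compact in $L^2$. We put
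\[
\Aad=\mathfrak A_1\oplus L^\infty(\Omega;\Sk),\qquad \Abar=\mathfrak A_1\oplus L^2(\Omega;\Sk).
\]
The symmetric and skew-symmetric parts of $A$, $A_k$, $A^0$ are always denoted by $S$, $S_k$, $S^0$ and $B$, $B_k$, $B^0$. For $A\in\Aad$ the energy equality gives
\begin{equation}\label{J}
I(A,y(A))=J(y(A))+\nu\|B\|_2^2,\qquad J(y):=\|y-y_d\|_{L^2}^2+\langle f,y\rangle .
\end{equation}
The functional $J$ is sequentially weakly continuous on $\Y$. So the whole difficulty lies in the term $\|B\|_2^2$.

\begin{definition}\label{Def C}
We write $(A_k,y_k)\wto(A,y)$ in $\Abar\times\Y$ if $S_k\to S$ strongly in $L^2$, $B_k\rightharpoonup B$ in $L^2$, and $y_k\rightharpoonup y$ in $\Y$. The \emph{relaxed control cost} of $(A,y)\in\Abar\times\Y$ is
\[
\mathcal C_f(A,y)=\inf\Big\{\liminf_{k\to\infty}\|B_k\|_2^2:\ A_k\in\Aad,\ (A_k,y(A_k))\wto(A,y)\Big\},
\]
with $\inf\emptyset=+\infty$.
\end{definition}

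On the sets $\{\|B\|_2\le R,\ \|y\|\le R\}$ this convergence comes from a compact metric. By a diagonal argument, $\mathcal C_f$ is sequentially $w$-lower semicontinuous, and the infimum is attained when it is finite.

For $(A,y)\in\Abar\times\Y$ and $p\in\Y$ with $\nabla p\wedge\nabla y\in L^2$, we define the residual
\begin{equation}\label{res}
\Res(A,y;p)=\langle f,p\rangle-\int_\Omega S\nabla y\cdot\nabla p\,dx-\int_\Omega B:(\nabla p\wedge\nabla y)\,dx .
\end{equation}

\begin{definition}\label{Def T}
A Lipschitz map $\phi:\overline\Omega\times\R^m\to\R^m$ is a \emph{test map} if
\begin{enumerate}
\item[(T1)] $\phi(x,\cdot)$ is a gradient for every $x$;
\item[(T2)] $\phi(x,0)=0$ for $x\in\partial\Omega$;
\item[(T3)] $(\phi(x,\xi)-\phi(x',\xi'))\cdot(\xi-\xi')\le d(x,x')^2$ for all $x,x'\in\Omega$ and $\xi,\xi'\in\R^m$.
\end{enumerate}
We call a map \emph{regular} if it is smooth on $\overline\Omega\times\R^m$ and its derivatives of every positive order are bounded. The set of regular test maps is denoted by $\mathcal T_m$.
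\end{definition}

Put $K=-D_\xi\phi$. At a point of differentiability, (T3) gives $\eta\cdot(D_x\phi)h-K\eta\cdot\eta\le|h|^2$ for all $h\in\R^N$ and $\eta\in\R^m$. Equivalently,
\begin{equation}\label{HJ}
|(D_x\phi)^t\eta|^2\le4K\eta\cdot\eta\qquad\forall\,\eta\in\R^m.
\end{equation}
For a regular map, \eqref{HJ} in turn implies (T3). Indeed, take $\eta=\xi-\xi'$ and a curve $x(s)$, $0\le s\le1$, of constant speed from $x'$ to $x$. The derivative of $\eta\cdot\phi(x(s),\xi'+s\eta)$ is then at most $|\dot x|^2$.

If $\phi$ is regular and satisfies (T1), the matrix $K$ is symmetric. For $p=\phi(\cdot,y)$ the terms quadratic in $\nabla y$ therefore cancel in the wedge product:
\begin{equation}\label{cancel}
\nabla p\wedge\nabla y=\sum_{i=1}^m(\nabla_x\phi^i)(\cdot,y)\wedge\nabla y^i\in L^2(\Omega;\Sk).
\end{equation}

\begin{definition}\label{Def W}
The \emph{defect} of a pair $(A,y)\in\Abar\times\Y$ is
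\[
W_f(A,y)=\sup_{\phi\in\mathcal T_m}\Res\big(A,y;\phi(\cdot,y)\big)\in[0,+\infty].
\]
\end{definition}

Clearly $W_f(A,y(A))=0$ for $A\in\Aad$. We first check that non-smooth test maps do not increase the supremum.

\begin{lemma}\label{Lem smooth}
Let $\phi$ be a test map, $(A,y)\in\Abar\times\Y$ and $p=\phi(\cdot,y)$. Then $\nabla p\wedge\nabla y\in L^2$ and $\Res(A,y;p)\le W_f(A,y)$.
\end{lemma}

\begin{proof}
Since $\partial\Omega$ is Lipschitz, there are a finite smooth partition of unity $\{\theta_j\}$ on $\overline\Omega$ and vectors $a_j$ with the following property. For small $\delta$ and $x\in\overline\Omega\cap\supp\theta_j$, the closed ball of radius $\delta$ about $x+\delta a_j$ lies in $\Omega$. With a mollifier $\rho_\delta$ on $\R^{N+m}$, set
\[
\psi(x,\xi)=\sum_j\theta_j(x)(\rho_\delta*\phi)(x+\delta a_j,\xi).
\]
This map is regular, satisfies (T1), and $|\psi-\phi|\le C\delta$. Since $\sum_j\nabla\theta_j=0$, the pair $(D_x\psi,D_\xi\psi)$ differs by $O(\delta)$ from an average of values of $(D_x\phi,D_\xi\phi)$. Condition \eqref{HJ} is convex, so $\psi$ satisfies it with an error at most $C\delta|\eta|^2$.

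Let $\zeta$ be a smooth cut-off function equal to $1$ near $\partial\Omega$ and to $0$ where $\dist(x,\partial\Omega)\ge\delta$, with $|\nabla\zeta|\le C/\delta$. By (T2), the function $h(x)=\zeta(x)\psi(x,0)$ satisfies $|h|\le C\delta$ and $|Dh|\le C$. Take $\chi\in C_0^\infty(\{|\xi|<1\})$ with $\chi(0)=1$ and put
\[
\phi_\delta=\psi-\nabla_\xi\Big[\chi(\xi/\delta)\,h(x)\cdot\xi+\kappa\delta\sqrt{\delta^2+|\xi|^2}+\kappa\delta|\xi|^2\Big].
\]
This map is regular and satisfies (T1) and (T2). The first term in the bracket changes the first derivatives of $\psi$ by $O(1)$, and only where $|\xi|\le\delta$. The Hessian of the second term lies between $0$ and $\kappa\Id$, and is at least $2^{-3/2}\kappa\Id$ where $|\xi|\le\delta$. The Hessian of the third is $2\kappa\delta\Id$. Hence \eqref{HJ} holds for a large $\kappa$ independent of $\delta$, and $\phi_\delta\in\mathcal T_m$.

The maps $\phi_\delta$ are uniformly Lipschitz and converge to $\phi$ locally uniformly. So $p_\delta=\phi_\delta(\cdot,y)\rightharpoonup p$ in $\Y$, and $\nabla p_\delta\wedge\nabla y\rightharpoonup\nabla p\wedge\nabla y$ in $L^1$. By \eqref{cancel} these products are bounded in $L^2$, so they converge weakly in $L^2$. It remains to pass to the limit in \eqref{res}.
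\end{proof}

\begin{proposition}\label{Prop lower}
If $(A_k,y_k)\wto(A,y)$ in $\Abar\times\Y$, then
\[
W_f(A,y)\le\liminf_{k\to\infty}\Big[W_f(A_k,y_k)+\alpha^{-1}\|B_k-B\|_2^2\Big].
\]
\end{proposition}

\begin{proof}
We pass to a subsequence that realizes the lower limit and along which $y_k\to y$ and $S_k\to S$ almost everywhere. Put $w_k=y_k-y$ and $\widetilde B_k=B_k-B$.

Step 1. Let $\phi$ be regular and satisfy (T1) and (T2). The functions $q_k^i=(\nabla_x\phi^i)(\cdot,y_k)$ and $K_k=K(\cdot,y_k)$ are uniformly bounded and converge almost everywhere. By the chain rule and \eqref{cancel},
\[
\Res(A_k,y_k;\phi(\cdot,y_k))=\langle f,\phi(\cdot,y_k)\rangle-\sum_i\int_\Omega A_k\nabla y_k^i\cdot q_k^i\,dx+\sum_{i,j}\int_\Omega K_k^{ij}S_k\nabla y_k^i\cdot\nabla y_k^j\,dx .
\]
We have $\phi(\cdot,y_k)\rightharpoonup\phi(\cdot,y)$ in $\Y$. In the integrals we insert $\nabla y_k=\nabla y+\nabla w_k$ and $B_k=B+\widetilde B_k$. Every term containing exactly one factor $\nabla w_k$ or $\widetilde B_k$ tends to zero, because the remaining factor converges strongly in $L^2$. Therefore
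\begin{multline}\label{ident}
\Res(A,y;\phi(\cdot,y))-\Res(A_k,y_k;\phi(\cdot,y_k))\\
=\sum_i\int_\Omega\widetilde B_k\nabla w_k^i\cdot q_k^i\,dx-\sum_{i,j}\int_\Omega K_k^{ij}S_k\nabla w_k^i\cdot\nabla w_k^j\,dx+o(1).
\end{multline}

Step 2. Now let $\phi\in\mathcal T_m$ and $Z_k=\sum_iq_k^i\otimes\nabla w_k^i$. The first sum in \eqref{ident} equals $\int_\Omega\widetilde B_k:(Z_k-Z_k^t)\,dx$. The $l$-th column of $Z_k$ is $(D_x\phi)^t\partial_lw_k$. Hence \eqref{HJ}, together with $K_k\ge0$ and $S_k\ge\alpha\Id$, shows that the second sum is at least $\frac\alpha4\|Z_k\|_F^2$.

The matrix $Z_k$ is almost a gradient. Indeed, let
\[
U(x,\xi)=\nabla_x\int_0^1\phi(x,s\xi)\cdot\xi\,ds,\qquad V_k=U(\cdot,y_k)-U(\cdot,y).
\]
Then $U(x,0)=0$, and $\partial_{\xi_i}U=\nabla_x\phi^i$ by (T1). Thus $V_k\in H^1_0(\Omega;\R^N)$ and
\[
DV_k-Z_k=\sum_i\big(q_k^i-(\nabla_x\phi^i)(\cdot,y)\big)\otimes\nabla y^i+(D_xU)(\cdot,y_k)-(D_xU)(\cdot,y).
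\]
This tends to zero in $L^2$, since $D_xU$ is Lipschitz in $\xi$. By \eqref{korn}, $\|Z_k-Z_k^t\|_2\le\|Z_k\|_F+o(1)$. So the right-hand side of \eqref{ident} is at most
\[
\|\widetilde B_k\|_2\|Z_k\|_F-\frac\alpha4\|Z_k\|_F^2+o(1)\le\alpha^{-1}\|\widetilde B_k\|_2^2+o(1).
\]
We let $k\to\infty$ and take the supremum over $\phi$.
\end{proof}

\section{On Nonlocal Equations and Their Attainability}\label{Sec 3}

We now enlarge the class of controls by conductors that join distant parts of $\Omega$.

\begin{definition}\label{Def cable}
Let $Q=(-r,r)^{N-1}$ with $r>0$, let $\ell>0$, and let $\Psi$ be a smooth diffeomorphism of a neighbourhood of $\overline Q\times[0,\ell]$ onto an open subset of $\Omega$. For $z\in\Y$ put $[z]=z\circ\Psi(\cdot,\ell)-z\circ\Psi(\cdot,0)$, in the sense of traces. The associated \emph{cable} $L:\Y\to\Y^*$ and its \emph{price} are
\[
\langle Lz,p\rangle=\int_Q[z]\cdot[p]\,d\bar x,\qquad c(L)=|Q|\,\ell^2\max_{\overline Q\times[0,\ell]}\|D\Psi\|_{op}^2 .
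\]
\end{definition}

The map $z\mapsto[z]$ is compact from $\Y$ to $L^2(Q;\R^m)$. So $L$ is compact and non-negative.

\begin{lemma}\label{Lem cables}
{\rm(i)} If $\phi\in\mathcal T_m$ and $z\in\Y$, then $\langle Lz,\phi(\cdot,z)\rangle\le c(L)$ for every cable $L$.

{\rm(ii)} There is a sequence of cables $L_j$, with prices $c_j$, having the following property. If $z,p\in\Y$ and $\langle L_jz,p\rangle\le c_j$ for all $j$, then
\[
(z(x)-z(x'))\cdot(p(x)-p(x'))\le d(x,x')^2
\]
for all $x,x'$ outside a null set.
\end{lemma}

\begin{proof}
Assertion (i) follows from (T3), since $d(\Psi(\bar x,0),\Psi(\bar x,\ell))\le\ell\max\|D\Psi\|_{op}$.

The sets $\{(z,p):\langle Lz,p\rangle>c(L)\}$ are open in the separable space $\Y\times\Y$. So countably many of them have the same union as the whole family. This defines the $L_j$, and under the hypothesis of (ii) we have $\langle Lz,p\rangle\le c(L)$ for every cable.

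Let $x\ne x'$ be Lebesgue points of $(z,p)$ in the $L^2$-sense. Join them in $\Omega$ by a smooth embedded arc $\Gamma$, parametrized by arclength, whose length $\ell$ is as close to $d(x,x')$ as we wish. Prolong it slightly at both ends, choose a smooth orthonormal normal frame $n_1,\dots,n_{N-1}$, and put $\Psi(\bar x,s)=\Gamma(s)+\sum_i\bar x_in_i(s)$. For small $r$, each map $\Psi(\bar x,s+t)$ with $|t|<r$ defines a cable of price $|Q|\ell^2(1+O(r))$. We divide the corresponding inequalities by $|Q|$, average over $t$, and let $r\to0$. This gives $(z(x)-z(x'))\cdot(p(x)-p(x'))\le\ell^2$.
\end{proof}

We fix these cables. A \emph{network} is a finitely supported sequence $\gamma=(\gamma_j)$ of non-negative numbers, and we put
\[
L_\gamma=\sum_j\gamma_jL_j,\qquad c(\gamma)=\sum_j\gamma_jc_j .
\]
For $A\in\Aad$ let $z(A,\gamma)\in\Y$ be the solution of
\begin{equation}\label{net}
-\dv(A\nabla z)+L_\gamma z=f .
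\end{equation}
By \eqref{stab} and Lemma~\ref{Lem cables}(i),
\begin{equation}\label{netW}
\|z(A,\gamma)\|\le\alpha^{-1}\|f\|_*,\qquad W_f(A,z(A,\gamma))\le c(\gamma).
\end{equation}
Since $L_\gamma$ acts on each component separately, \eqref{netW} holds for any number of right-hand sides.

\begin{lemma}\label{Lem fibres}
Let $\gamma$ be a network, $z\in\Y$ and $\eta>0$. There exist an open set $E\Subset\Omega$, a field $b\in L^\infty(\Omega;\R^N)$ vanishing outside $E$, and $z'\in\Y$ such that
\begin{gather*}
|E|+\Per(E)<\eta,\qquad\|z'-z\|<\eta,\qquad\int_\Omega|b|^2dx<c(\gamma)+\eta,\\
\big\|L_\gamma z+\dv\big((b\otimes b)\nabla z'\big)\big\|_*<\eta .
\end{gather*}
\end{lemma}

\begin{proof}
Step 1. We begin with one cable $L$ of weight $1$; another weight only multiplies $b$ by its square root. By density we may take $z\in C_0^\infty(\Omega;\R^m)$. Put $u=z\circ\Psi$.

Fix $\kappa\in(0,1/4)$ and divide $Q$ into cubes $Q_a$ with small side $\delta$ and centres $\bar x_a$. For a number $0<\rho_0<\min\{\delta^3,\kappa\delta\}$ chosen below, define
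\begin{gather*}
\rho(s)=\max\{\rho_0,\ \kappa(\delta-s),\ \kappa(\delta-\ell+s)\},\\
F_a=\{(\bar x,s):\ 0<s<\ell,\ |\bar x-\bar x_a|<\rho(s)\}.
\end{gather*}
Thus $F_a$ is a thin fibre that widens at both ends to the disc $D_a=\{|\bar x-\bar x_a|<\kappa\delta\}$. Let $\sigma(s)$ be the measure of its cross-section, and let $\tau=\big((\bar x-\bar x_a)\rho'/\rho,\,1\big)$ on $F_a$. Integration along the curves $s\mapsto(\bar x_a+\rho(s)\zeta,s)$, $|\zeta|<1$, gives
\begin{equation}\label{flux}
\int_{F_a}\sigma^{-1}\,\tau\cdot\nabla(p\circ\Psi)\,d\bar x\,ds=\frac1{|D_a|}\int_{D_a}[p]\,d\bar x\qquad\forall\,p\in\Y .
\end{equation}
Put $E=\Psi(\bigcup_aF_a)$, and define $b$ on $E$ by
\[
b\circ\Psi=|\det D\Psi|^{-1/2}\,(\delta^{N-1}\ell/\sigma)^{1/2}\,D\Psi\,\tau .
\]
Since $|\tau|^2\le1+\kappa^2$ and $N\ge3$, we have
\begin{equation}\label{fibreest}
\int_\Omega|b|^2dx\le(1+\kappa^2)c(L),\qquad|E|\le C\delta,\qquad\Per(E)\le C(\kappa^{N-2}+\delta),
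\end{equation}
with $C$ independent of $\kappa$, $\delta$ and $\rho_0$.

Step 2. We modify $u$ so that on $F_a$ it equals $u_a(s)=u(\bar x_a,0)+s[z](\bar x_a)/\ell$. Let $\chi_a$ be a smooth cut-off function with $|\nabla\chi_a|\le C/\delta$, supported in $Q_a\times\{\dist(s,\{0,\ell\})<2\delta\}$, and equal to $1$ where $|\bar x-\bar x_a|\le\delta/4$ and $\dist(s,\{0,\ell\})\le\delta$. On its support $|u_a-u|\le C\delta$. Therefore $\widehat u=u+\sum_a\chi_a(u_a-u)$ satisfies $\|\widehat u-u\|_{H^1}\le C\sqrt\delta$.

Segments have zero capacity because $N\ge3$. So there are functions $\chi_a'\in C_0^\infty(Q_a\times(-\delta,\ell+\delta))$, equal to $1$ near $\{\bar x_a\}\times[0,\ell]$, such that $u'=\widehat u+\sum_a\chi_a'(u_a-\widehat u)$ satisfies $\|u'-\widehat u\|_{H^1}\le\delta$. We now choose $\rho_0$ so small that $\chi'_a=1$ on $\{|\bar x-\bar x_a|\le\rho_0\}\times[0,\ell]$. Then $u'=u_a$ on $F_a$.

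Let $z'=u'\circ\Psi^{-1}$ in the range of $\Psi$, and $z'=z$ elsewhere. Then $\|z'-z\|\le C\sqrt\delta$, and \eqref{flux} yields
\[
\int_\Omega(b\otimes b)\nabla z'\cdot\nabla p\,dx=\int_Qg_\delta\cdot[p]\,d\bar x,\qquad g_\delta=\sum_a\frac{|Q_a|}{|D_a|}[z](\bar x_a)\mathbf 1_{D_a}.
\]
For fixed $\kappa$, $g_\delta\rightharpoonup[z]$ in $L^2(Q;\R^m)$ as $\delta\to0$. Since $p\mapsto[p]$ is compact, $-\dv((b\otimes b)\nabla z')\to Lz$ strongly in $\Y^*$. In view of \eqref{fibreest}, it suffices to take first $\kappa$ and then $\delta$ small.

Step 3. We argue by induction on the number of cables. Write $L_\gamma=L'+L''$, where $L''$ is one weighted cable. Choose $(E',b',z')$ for $L'$ and $z$ with tolerance $\eta'$. Then choose $(E'',b'',z'')$ for $L''$ and $z'$ with tolerance $\eta''$. Put $E=E'\cup E''$, and let $b=b''$ on $E''$ and $b=b'$ elsewhere. The $L^2$-norm of
\[
(b\otimes b)\nabla z''-(b'\otimes b')\nabla z'-(b''\otimes b'')\nabla z''
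\]
is at most $\|b'\|_{L^\infty}^2\big(\|z''-z'\|+\|\nabla z'\|_{L^2(E'')}\big)$, which tends to zero with $\eta''$. Also $\|L''(z'-z)\|_*\le C\eta'$. Hence $(E,b,z'')$ has the required properties if first $\eta'$ and then $\eta''$ are small.
\end{proof}

\begin{proposition}\label{Prop real}
For every $A\in\Aad$ and every network $\gamma$,
\[
\mathcal C_f(A,z(A,\gamma))\le\|B\|_2^2+\alpha\,c(\gamma).
\]
\end{proposition}

\begin{proof}
Step 1. Suppose that $S=\alpha\Id$ on an open set $E$, and that $b\in L^\infty(\Omega;\R^N)$ vanishes outside $E$. We claim that
\begin{equation}\label{shear}
\mathcal C_f\big(A,y(A+b\otimes b)\big)\le\|B\|_2^2+\alpha\int_\Omega|b|^2dx .
\end{equation}
We use bounded almost everywhere approximation and the lower semicontinuity of $\mathcal C_f$. They allow us to assume that $b$ and $B$ are constant on each of finitely many disjoint open cubes in $E$, and that $b=0$ elsewhere.

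Let $h$ be a $1$-periodic function with values $\pm1$ and mean zero. On each cube choose a unit vector $n\perp b$ and put
\[
B_k=B+\sqrt\alpha\,h_k\,b\wedge n,\qquad h_k(x)=h(kx\cdot n).
\]
Outside the cubes put $B_k=B$. Then $B_k\rightharpoonup B$, and $\|B_k\|_2^2$ tends to the right-hand side of \eqref{shear}. For $e\in\R^N$, the field $e_k=e+\alpha^{-1/2}h_k(b\cdot e)n$ is a gradient on the cube and converges weakly to $e$. Moreover,
\[
(\alpha\Id+B_k)e_k=(\alpha\Id+B+b\otimes b)e+h_k\big[\alpha^{-1/2}(b\cdot e)Bn+\sqrt\alpha\,(n\cdot e)b\big].
\]
The vector in brackets is orthogonal to $n$, so this flux is divergence free. By the facts recalled in Section~\ref{Sec 1}, $S+B_k$ $H$-converges to $A+b\otimes b$. This proves \eqref{shear}.

Step 2. For general $A$, we replace $S$ by $\alpha\Id+\theta(S-\alpha\Id)$ and let $\theta\uparrow1$. By \eqref{stab} and lower semicontinuity, we may therefore assume that $TV(s_{ij})<c_0$ for all $i,j$.

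Apply Lemma~\ref{Lem fibres} to $z=z(A,\gamma)$. Let $S'=\alpha\Id$ on $E$ and $S'=S$ elsewhere. Then
\[
TV(s'_{ij})\le TV(s_{ij})+(\beta-\alpha)\Per(E),
\]
so $A'=S'+B\in\Aad$ for small $\eta$. As $\eta\to0$, we have $S'\to S$ and $A'\nabla z'\to A\nabla z$ in $L^2$. Hence $-\dv((A'+b\otimes b)\nabla z')\to f$ in $\Y^*$. By \eqref{stab}, $y(A'+b\otimes b)\to z$. It remains to apply \eqref{shear} to $A'$ and use lower semicontinuity once more.
\end{proof}

\section{On the Relaxation of OCP (\ref{0.1})}\label{Sec 4}

Given a pair with finite defect, we must find networks that produce it at a price not exceeding the defect. Fix $A=S+B\in\Abar$ and $\e>0$. For $y\in\Y$ put
\[
\mathcal E_\e(y)=\inf_{B',\gamma}\Big\{\frac\alpha\e\|z(S+B',\gamma)-y\|^2+\frac1\e\|B'-B\|_2^2+c(\gamma)\Big\},
\]
where $B'$ runs over step matrices and $\gamma$ over networks. All the states $z(S+B',\gamma)$ lie in one ball, so $\mathcal E_\e$ is continuous on $\Y$.

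\begin{lemma}\label{Lem feedback}
For every $y\in\Y$ there is $p\in\Y$, with $\omega:=\nabla p\wedge\nabla y\in L^2$, such that
\begin{equation}\label{fb1}
\mathcal E_\e(y)\le\Res(A,y;p),\qquad\e\big(\alpha\|p\|^2+\|\omega\|_2^2\big)\le\Res(A,y;p),
\end{equation}
and, for all $x,x'$ outside a null set,
\begin{equation}\label{fb2}
(p(x)-p(x'))\cdot(y(x)-y(x'))+\e|p(x)-p(x')|^2\le d(x,x')^2 .
\end{equation}
Moreover, $p=\phi(\cdot,y)$ for a map $\phi$ that satisfies {\rm(T2)} and is Lipschitz with a constant depending only on $\e$, $m$ and $\Omega$.
\end{lemma}

\begin{proof}
For $(B',\gamma)\in\mathbb V_n\times[0,\infty)^n$, let $z=z(S+B',\gamma)$ and $p=(z-y)/\e$. Consider the map
\[
(B',\gamma)\longmapsto\Big(P_n\big(B+\e\,\nabla p\wedge\nabla z\big),\ \big(n(\langle L_jz,p\rangle-c_j)_+\big)_{j\le n}\Big).
\]
It is a continuous map of $\mathbb V_n\times[0,\infty)^n$ into itself, and its range is bounded by \eqref{netW}. By Brouwer's theorem it has a fixed point $(B_n,\gamma^n)$. Let $z_n$, $p_n$ be the corresponding functions. Since $z_n=y+\e p_n$, we have
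\[
\omega_n:=\nabla p_n\wedge\nabla z_n=\nabla p_n\wedge\nabla y .
\]
The fixed point equations give
\[
\int_\Omega B_n:\omega_n\,dx=\int_\Omega B:P_n\omega_n\,dx+\e\|P_n\omega_n\|_2^2,\qquad\langle L_{\gamma^n}z_n,p_n\rangle=c(\gamma^n)+\frac{|\gamma^n|^2}n .
\]
Testing \eqref{net} with $p_n$, we therefore obtain
\begin{multline}\label{fb3}
\e\alpha\|p_n\|^2+\e\|P_n\omega_n\|_2^2+c(\gamma^n)+\frac{|\gamma^n|^2}n\\
\le\langle f,p_n\rangle-\int_\Omega S\nabla y\cdot\nabla p_n\,dx-\int_\Omega B:P_n\omega_n\,dx .
\end{multline}
The right-hand side is at most $C(\|p_n\|+\|P_n\omega_n\|_2)$, so every term on the left is bounded in $n$.

Along a subsequence $p_n\rightharpoonup p$ in $\Y$, and then $\omega_n\rightharpoonup\omega=\nabla p\wedge\nabla y$ in $L^1$. Testing with step matrices shows that $\omega\in L^2$ and $P_n\omega_n\rightharpoonup\omega$ in $L^2$. Thus the right-hand side of \eqref{fb3} tends to $\Res(A,y;p)$. Since $z_n-y=\e p_n$ and $\|B_n-B-\e P_n\omega_n\|_2\to0$, both inequalities \eqref{fb1} follow.

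For $j\le n$ we have $\langle L_jz_n,p_n\rangle\le c_j+\gamma^n_j/n$, and $\gamma_j^n=O(\sqrt n)$ by \eqref{fb3}. As $L_j$ is compact, $\langle L_j(y+\e p),p\rangle\le c_j$ for all $j$. Lemma~\ref{Lem cables}(ii) gives \eqref{fb2}, which implies
\[
|p(x)-p(x')|\le\e^{-1/2}d(x,x')+\e^{-1}|y(x)-y(x')| .
\]
So $(x,y(x))\mapsto p(x)$ is Lipschitz on the graph of $y$ over a set of full measure. We extend it componentwise to a Lipschitz map $\phi$ on $\overline\Omega\times\R^m$. Property (T2) holds because $p\in\Y$.
\end{proof}

The map just constructed need not satisfy (T1), and we know (T3) only on the graph of $y$. To obtain both properties, we apply the lemma to small perturbations of $y$ whose graphs explore all of $\Omega\times\R^m$.

\begin{proposition}\label{Prop upper}
For every $y\in\Y$ and $\e>0$ we have $\mathcal E_\e(y)\le W_f(A,y)$. Consequently, if $W_f(A,y)<\infty$, there are step matrices $B_k$ and networks $\gamma^k$ with
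\begin{equation}\label{strongrec}
\|B_k-B\|_2\to0,\qquad\|z(S+B_k,\gamma^k)-y\|\to0,\qquad\limsup_{k\to\infty}c(\gamma^k)\le W_f(A,y).
\end{equation}
\end{proposition}

\begin{proof}
Step 1. Choose a sequence of pairs $(x_a,T_a)$, where the $x_a\in\Omega$ are distinct and the $T_a:\R^2\to\R^m$ are affine maps with rational coefficients. We require that, for each such map $T$, the set $\{x_a:T_a=T\}$ be dense in $\Omega$.

Let $\vartheta(t)=\dist(t,2\mathbb Z)$. For small $r>0$ put $l=\lceil r^{1-N/3}\rceil$. Since $N\ge3$, we have $r^{-N/3}\le l/r\le2r^{-N/3}$. Define
\[
u_a(x)=T_a\Big(\vartheta\big(l(x-x_a)_1/r\big),\ \vartheta\big(l(x-x_a)_2/r\big)\Big),\qquad\Pi_a=x_a+(0,r)^N .
\]
Let $\chi_a$ be a cut-off function equal to $1$ on $\Pi_a$, supported in $\Pi_a'=x_a+(-2r,2r)^N$, with $|\nabla\chi_a|\le C/r$. By H\"older's inequality,
\[
\|\chi_a(u_a-y)\|\le C_a\big(r^{N/6}+r^{(N-2)/2}\big)+\|\nabla y\|_{L^2(\Pi_a')}+C\|y\|_{L^{2N/(N-2)}(\Pi_a')},
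\]
and this tends to zero with $r$. For each $n$ choose $r=r_n\le1/n$ so small that $\Pi_1',\dots,\Pi_n'$ are disjoint subsets of $\Omega$ and
\[
y_n=y+\sum_{a\le n}\chi_a(u_a-y)\quad\text{satisfies}\quad\|y_n-y\|\le1/n .
\]

Step 2. Let $p_n$, $\omega_n$, $\phi_n$ be given by Lemma~\ref{Lem feedback} for $y_n$. By the second inequality in \eqref{fb1}, $\|p_n\|$ and $\|\omega_n\|_2$ are bounded. The maps $\phi_n$ are uniformly Lipschitz and satisfy (T2). Along a subsequence they converge locally uniformly to a Lipschitz map $\phi$ satisfying (T2), and
\[
p_n\rightharpoonup p=\phi(\cdot,y)\ \text{ in }\Y,\qquad\omega_n\rightharpoonup\nabla p\wedge\nabla y\ \text{ in }L^2 .
\]
The first inequality in \eqref{fb1} and the continuity of $\mathcal E_\e$ give
\begin{equation}\label{up1}
\mathcal E_\e(y)\le\Res(A,y;\phi(\cdot,y)).
\end{equation}
For $a\le n$, the function $y_n$ coincides on $\Pi_a$ with the continuous function $u_a$, and $u_a(x_a)=T_a(0)$. By \eqref{fb2} and continuity, $\phi_n$ satisfies the inequality in (T3) for any two of the points $(x_a,T_a(0))$, $a\le n$. The points $(x_a,T_a(0))$, $a\in\mathbb N$, are dense in $\Omega\times\R^m$. So $\phi$ satisfies (T3).

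Step 3. We prove (T1). Fix $a$, and let $I_n$ be the circulation of $\phi_n(x_a,\cdot)$ along the closed path $T_a(\partial[0,1]^2)$. For $n\ge a$, the functions $y_n$ and $p_n=\phi_n(\cdot,y_n)$ are Lipschitz on $\Pi_a$. Each section of $\Pi_a$ parallel to the first two coordinate axes consists of $l^2$ squares $\Sigma$. On each of them, $y_n$ is the composition of $T_a$ with a similarity of $\Sigma$ onto $[0,1]^2$. Stokes' formula gives
\[
\Big|\int_\Sigma(\omega_n)_{12}\Big|=\Big|\oint_{\partial\Sigma}p_n\cdot dy_n\Big|\ge|I_n|-C_ar .
\]
We sum over the squares and integrate over the sections to get
\[
r^{N-2}l^2\big(|I_n|-C_ar\big)\le\int_{\Pi_a}|\omega_n|\,dx\le r^{N/2}\|\omega_n\|_2 .
\]
Since $r^{N-2}l^2\ge r^{N/3}$, it follows that $|I_n|\le C_ar_n+Cr_n^{N/6}\to0$. Thus $\phi(x_a,\cdot)$ has zero circulation along $T_a(\partial[0,1]^2)$. By density and continuity, $\phi(x,\cdot)$ has zero circulation along every parallelogram, for every $x$. This is (T1).

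So $\phi$ is a test map, and \eqref{up1} and Lemma~\ref{Lem smooth} give $\mathcal E_\e(y)\le W_f(A,y)$. Letting $\e\to0$, we obtain \eqref{strongrec}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{Th main}
Let $\Omega\subset\R^N$, $N\ge3$, be a bounded Lipschitz domain, let $m\ge1$, and let $f\in H^{-1}(\Omega;\R^m)$. Then for every $A=S+B\in\Abar$ and every $y\in H^1_0(\Omega;\R^m)$,
\[
\mathcal C_f(A,y)=\|B\|_2^2+\alpha\,W_f(A,y).
\]
In particular, $(A,y)$ is a $w$-limit of pairs $(A_k,y(A_k))$ with $A_k\in\Aad$ if and only if $W_f(A,y)<\infty$. In that case the least possible value of $\liminf_k\|B_k-B\|_2^2$ is $\alpha W_f(A,y)$.
\end{theorem}

\begin{proof}
Let $A_k\in\Aad$ and $(A_k,y(A_k))\wto(A,y)$. Then $W_f(A_k,y(A_k))=0$ and $\|B_k\|_2^2=\|B\|_2^2+\|B_k-B\|_2^2+o(1)$. So Proposition~\ref{Prop lower} gives the inequality ``$\ge$''.

Conversely, let $W_f(A,y)<\infty$ and take $B_k$, $\gamma^k$ as in \eqref{strongrec}. Lower semicontinuity and Proposition~\ref{Prop real} give
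\[
\mathcal C_f(A,y)\le\liminf_{k\to\infty}\big(\|B_k\|_2^2+\alpha c(\gamma^k)\big)\le\|B\|_2^2+\alpha W_f(A,y).\qedhere
\]
\end{proof}

\begin{corollary}\label{Cor relax}
The relaxed OCP
\begin{equation}\label{relaxed}
\text{Minimize }\ \overline I(A,y)=J(y)+\nu\|B\|_2^2+\alpha\nu\,W_f(A,y)\quad\text{over }\ \Abar\times\Y
\end{equation}
has a solution, and its minimum equals the infimum in \eqref{0.1}. Every minimizing sequence for \eqref{0.1} has a $w$-convergent subsequence. The solutions of \eqref{relaxed} are exactly the $w$-limits of minimizing sequences.
\end{corollary}

\begin{proof}
Minimizing sequences are bounded in $L^2\times\Y$, hence relatively $w$-compact. By \eqref{J} and Theorem~\ref{Th main}, $\overline I(A,y)$ is the least lower limit of $I$ along admissible sequences that $w$-converge to $(A,y)$. All the assertions follow.
\end{proof}

Since $m$ is arbitrary, the theorem also describes the limits of the equations themselves. For $A\in\Aad$ let $G(A):H^{-1}(\Omega)\to H^1_0(\Omega)$ be the solution operator. For $A\in\Abar$ and a bounded linear operator $G$ between these spaces, put
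\[
W(A,G)=\sup_{m\ge1}\ \sup_{g\in H^{-1}(\Omega;\R^m)}W_g(A,Gg),
\]
where $G$ acts on each component.

\begin{corollary}\label{Cor closure}
Let $R>0$. A bounded linear operator $G:H^{-1}(\Omega)\to H^1_0(\Omega)$ is the limit, in the weak operator topology, of a sequence $G(A_k)$ with $A_k\in\Aad$ and $\|B_k\|_2\le R$ if and only if
\[
\|B\|_2^2+\alpha\,W(A,G)\le R^2\qquad\text{for some }A\in\Abar .
\]
\end{corollary}

\begin{proof}
For necessity, take for $A$ a weak cluster point of $A_k$ and apply Theorem~\ref{Th main} to each $g$.

For sufficiency, let $\{g^i\}$ be dense in $H^{-1}(\Omega)$. Theorem~\ref{Th main}, applied to $(g^1,\dots,g^k)$, gives $A_k\in\Aad$ with $\|B_k\|_2\le R+1/k$ and $|\langle g^j,(G(A_k)-G)g^i\rangle|\le1/k$ for $i,j\le k$. Since $\|G(A_k)\|\le\alpha^{-1}$, these operators converge weakly to $G$.

Finally, put $\theta_k=R/(R+1/k)$. If $u=G(A_k)g$, then
\[
g+\dv((S_k+\theta_kB_k)\nabla u)=(1-\theta_k)\big(g+\dv(S_k\nabla u)\big).
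\]
By \eqref{stab}, $\|G(S_k+\theta_kB_k)-G(A_k)\|\le C(1-\theta_k)$ with $C=C(\alpha,\beta)$. So we may replace $B_k$ by $\theta_kB_k$.
\end{proof}

\section{The Defect as a Cost of Optimal Transport}\label{Sec 5}

In this section $m=1$, and we write $t$ in place of $\xi$. Condition (T1) is void, and \eqref{HJ} becomes the Hamilton--Jacobi inequality
\begin{equation}\label{HJ1}
\partial_t\phi+\tfrac14|\nabla_x\phi|^2\le0 .
\end{equation}

\begin{theorem}\label{Th BB}
Let $N\ge3$, $m=1$ and $(A,y)\in\Abar\times H^1_0(\Omega)$. Then
\[
W_f(A,y)=\min\int_{\overline\Omega\times\R}|v|^2\,d\mu\qquad(\min\emptyset=+\infty).
\]
The minimum is taken over finite measures $\mu\ge0$ on $\overline\Omega\times\R$ and fields $v\in L^2(\mu;\R^N)$ that satisfy the continuity equation
\begin{equation}\label{cont}
\int_{\overline\Omega\times\R}(\partial_t\phi+v\cdot\nabla_x\phi)\,d\mu=\Res(A,y;\phi(\cdot,y))
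\end{equation}
for every regular $\phi$ vanishing on $\partial\Omega\times\{0\}$.
\end{theorem}

\begin{proof}
By \eqref{HJ1}, $\partial_t\phi+v\cdot\nabla_x\phi\le|v|^2$ for $\phi\in\mathcal T_1$. Hence every solution of \eqref{cont} has action at least $W:=W_f(A,y)$.

Let $W<\infty$. By Theorem~\ref{Th main} there are $A_k\in\Aad$ and $y_k=y(A_k)$ with $(A_k,y_k)\wto(A,y)$ and $\|B_k-B\|_2^2\to\alpha W$. We use the notation of the proof of Proposition~\ref{Prop lower}. Let $\mu_k$ and $j_k$ be the images of the measures $S_k\nabla w_k\cdot\nabla w_k\,dx$ and $\widetilde B_k\nabla w_k\,dx$ under $x\mapsto(x,y_k(x))$. Their masses are bounded. Along a subsequence, \eqref{ident} reads
\[
\Res(A,y;\phi(\cdot,y))=\int\partial_t\phi\,d\mu_k+\int\nabla_x\phi\cdot dj_k+o(1).
\]

Write $f=-\dv F$ with $F\in L^2$, and test the equation for $y_k$ with $(|y_k|-T)_+\operatorname{sign}y_k$. This gives
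\[
\alpha\|\nabla y_k\|_{L^2(\{|y_k|>T\})}\le\|F\|_{L^2(\{|y_k|>T\})}.
\]
As $|\{|y_k|>T\}|\le C/T^2$, the norms $\|\nabla w_k\|_{L^2(\{|y_k|>T\})}$ tend to zero as $T\to\infty$, uniformly in $k$. Thus $\mu_k$ and $j_k$ are tight, and along a subsequence they converge narrowly to measures $\mu$ and $j$.

For every bounded continuous vector field $g$,
\[
\Big|\int g\cdot dj\Big|\le\lim_{k\to\infty}\|\widetilde B_k\|_2\Big(\alpha^{-1}\int|g|^2d\mu_k\Big)^{1/2}=\sqrt W\,\|g\|_{L^2(\mu)} .
\]
Hence $j=v\mu$ with $\int|v|^2d\mu\le W$, and $(\mu,v)$ satisfies \eqref{cont}.
\end{proof}

\begin{remark}
The choice $\phi=t$ shows that $\mu$ has total mass $\langle f,y\rangle-\int_\Omega S\nabla y\cdot\nabla y\,dx$. If $y$ is a weak solution of $-\dv(A\nabla y)=f$, this is the singular energy $[y,y]_A$ of \cite{Zh,HK}. Thus the transported quantity is the hidden energy. Pairs with $[y,y]_A<0$ have infinite defect.
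\end{remark}

\section{Optimality Conditions}\label{Sec 33}

We return to arbitrary $m$. Since the limit equation may be nonlocal, the adjoint state is defined through a limit solution operator $G$. Its transpose $G^*$ is given by $\langle g,Gh\rangle=\langle h,G^*g\rangle$.

\begin{theorem}\label{Th opt}
Let $N\ge3$, and let $(A^0,y^0)$ be any solution of the relaxed OCP \eqref{relaxed}. There is a bounded linear operator $G:H^{-1}(\Omega)\to H^1_0(\Omega)$ with
\[
y^0=Gf,\qquad W(A^0,G)=W_f(A^0,y^0),
\]
such that the adjoint state $p=G^*\big(2(y^0-y_d)+f\big)$ satisfies
\begin{gather}
2\nu B^0=\nabla p\wedge\nabla y^0\quad\text{a.e. in }\Omega,\label{o1}\\
\int_\Omega(S-S^0)\nabla y^0\cdot\nabla p\,dx\le0\qquad\forall\,S\in\mathfrak A_1,\label{o2}\\
(y^0(x)-y^0(x'))\cdot(p(x)-p(x'))\le\alpha\nu\,d(x,x')^2\label{o3}
\end{gather}
for all $x,x'$ outside a null set.
\end{theorem}

\begin{proof}
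Step 1. For $z=z(A,\gamma)$ put $\mathcal F(A,\gamma)=J(z)+\nu\|B\|_2^2+\alpha\nu c(\gamma)$. By \eqref{netW}, $\mathcal F\ge\min\overline I$. Let $(A_n,\gamma^n)$ minimize
\[
\mathcal F(A,\gamma)+\|z-y^0\|^2+\|S-S^0\|_F^2+\|B-B^0\|_2^2
\]
over $(\mathfrak A_1\oplus\mathbb V_n)\times[0,\infty)^n$. A minimizer exists because this functional is continuous, coercive in $(B,\gamma)$, and $\mathfrak A_1$ is compact. By \eqref{strongrec}, the minimal values decrease to $\min\overline I$. Hence, with $z_n=z(A_n,\gamma^n)$,
\[
z_n\to y^0\ \text{ in }\Y,\qquad A_n\to A^0\ \text{ in }L^2,\qquad c(\gamma^n)\to W_f(A^0,y^0).
\]

Let $G_n$ be the scalar solution operator of \eqref{net} for $(A_n,\gamma^n)$. Along a subsequence $G_n\to G$ in the weak operator topology, and $Gf=y^0$. For any finite family $g$ of right-hand sides, Proposition~\ref{Prop lower} and \eqref{netW} give $W_g(A^0,Gg)\le\lim_nc(\gamma^n)$. Thus $W(A^0,G)=W_f(A^0,y^0)$.

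Step 2. Put
\[
p_n=G_n^*\big(2(z_n-y_d)+f-2\Delta(z_n-y^0)\big).
\]
The argument of $G_n^*$ converges strongly in $\Y^*$, so $p_n\rightharpoonup p$. The derivative of $J(z)+\|z-y^0\|^2$ at $(A_n,\gamma^n)$ in a direction $(\dot A,\dot\gamma)$ equals
\[
-\int_\Omega\dot A\nabla z_n\cdot\nabla p_n\,dx-\sum_j\dot\gamma_j\langle L_jz_n,p_n\rangle .
\]
Therefore, for $\Theta\in\mathbb V_n$, $S\in\mathfrak A_1$ and $j\le n$,
\begin{gather*}
\int_\Omega\big(2\nu B_n+2(B_n-B^0)-\nabla p_n\wedge\nabla z_n\big):\Theta\,dx=0,\\
\int_\Omega(S-S_n)\nabla z_n\cdot\nabla p_n\,dx\le C\|S_n-S^0\|_F,\qquad\langle L_jz_n,p_n\rangle\le\alpha\nu c_j .
\end{gather*}
Since $z_n$ converges strongly, we can pass to the limit with $\Theta$, $S$ and $j$ fixed. The first two relations give \eqref{o1} and \eqref{o2}. The third gives \eqref{o3}, by Lemma~\ref{Lem cables}(ii) applied to $y^0$ and $p/(\alpha\nu)$.
\end{proof}

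\begin{remark}
Condition \eqref{o2} has the form of the symmetric part of the variational inequality in \cite{HK}, where the role of $p$ is played by $-(y^0+\overline\psi)$. Condition \eqref{o3} has no counterpart there. It says that joining two distant points by a conductor cannot lower the cost to first order.
\end{remark}

\section{Example of a Nonlocal Optimal Solution}\label{Sec 7}

\begin{theorem}\label{Th ex}
Let $\Omega$ be the unit ball of $\R^N$, $N\ge3$, and let $m=\alpha=\beta=\nu=1$. There are $f,y_d\in C^\infty(\overline\Omega)$ with the following properties.
\begin{enumerate}
\item[(i)] The relaxed OCP has a unique solution $(\Id,y^0)$, and $y^0\in C^\infty(\overline\Omega)$.
\item[(ii)] No matrix field $M\in L^1_{loc}(\Omega;\R^{N\times N})$ satisfies $-\dv(M\nabla y^0)=f$.
\item[(iii)] No minimizing sequence for \eqref{0.1} has $|B_k|^2$ equi-integrable. In particular, none has an $L^2$-majorant, and \eqref{0.1} has no solution.
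\end{enumerate}
\end{theorem}

\begin{proof}
Step 1. We choose three smooth radial functions on $\overline\Omega$:
\begin{itemize}
\item $\psi$ satisfies $|\nabla\psi|\le1$, and $\psi=1-|x|$ for $|x|\ge1/8$;
\item $y^0$ equals $\psi$ for $|x|\le3/8$ and for $|x|\ge7/8$, and equals a constant $t_0$ in the shell $O=\{1/2<|x|<3/4\}$;
\item $\varrho\ge0$ is supported in $\{1/4\le|x|\le3/8\}$, and $\int_\Omega\varrho\,dx=1$.
\end{itemize}
We put
\[
f=-\Delta y^0+\varrho,\qquad y_d=y^0-\Delta(y^0-\psi).
\]
Let $\lambda(x)\ge0$ be the integral of $\varrho$ over the ball of radius $|x|$, divided by the area of its boundary. Then $-\dv(\lambda\nabla\psi)=\varrho$, and $|\nabla\psi|=1$ where $\lambda>0$. Since $y^0=\psi$ on $\supp\varrho$, for $\phi\in\mathcal T_1$ we find
\[
\Res(\Id,y^0;\phi(\cdot,y^0))=\int_\Omega\varrho\,\phi(x,\psi)\,dx=\int_\Omega\lambda\,(\partial_t\phi+\nabla\psi\cdot\nabla_x\phi)(x,\psi)\,dx\le\int_\Omega\lambda\,dx .
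\]
Equality holds for $\phi_0=2\psi(x)-t\in\mathcal T_1$. Thus $W_f(\Id,y^0)=\int_\Omega\lambda\,dx$.

Step 2. Let $B\in L^2(\Omega;\Sk)$ and $y=y^0+w\in H^1_0(\Omega)$ be arbitrary. We bound the defect from below by means of $\phi_0$:
\begin{multline*}
\overline I(\Id+B,y)\ge\|y-y_d\|_{L^2}^2+2\langle f,\psi\rangle+\int_\Omega\big(|\nabla y|^2-2\nabla y\cdot\nabla\psi\big)dx\\
+\|B\|_2^2-2\int_\Omega B:(\nabla\psi\wedge\nabla y)\,dx .
\end{multline*}
By Step 1, equality holds for $B=0$ and $w=0$. The terms linear in $w$ cancel by the choice of $y_d$, and $\nabla\psi\wedge\nabla y^0=0$. So the right-hand side equals
\[
\overline I(\Id,y^0)+\|w\|_{L^2}^2+\|B-\nabla\psi\wedge\nabla w\|_2^2+\int_\Omega\big(|\nabla w|^2-|\nabla\psi\wedge\nabla w|^2\big)dx .
\]
The last integrand is non-negative, and (i) follows.

Step 3. Take $\zeta\in C_0^\infty(\Omega)$ equal to $1$ for $|x|\le1/2$, such that $\Sigma=\supp\nabla\zeta$ is a compact subset of $O$. Since $\nabla y^0=0$ in $O$, we have $\langle f,\zeta\rangle=1$, whereas $\int_\Omega M\nabla y^0\cdot\nabla\zeta\,dx=0$ for every $M$. This proves (ii).

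Step 4. Let $A_k=\Id+B_k\in\Aad$ be bounded in $L^2$, with $y_k=y(A_k)\rightharpoonup y^0$. By (i) and Corollary~\ref{Cor relax}, every minimizing sequence is of this kind. Take a non-negative $\chi\in C_0^\infty(O)$ equal to $1$ on $\Sigma$, and let $T_\delta$ be the truncation at the levels $\pm\delta$. Since $f=0$ in $O$, testing with $\chi\,T_\delta(y_k-t_0)$ gives
\[
\int_{\Sigma\cap\{|y_k-t_0|<\delta\}}|\nabla y_k|^2dx\le\delta\int_\Omega|A_k\nabla y_k||\nabla\chi|\,dx\le C\delta .
\]
With $\Sigma_k=\Sigma\cap\{|y_k-t_0|\ge\delta\}$, we deduce
\begin{equation}\label{conc}
1=\int_\Omega A_k\nabla y_k\cdot\nabla\zeta\,dx\le C\sqrt\delta+C\Big(\int_{\Sigma_k}(1+|B_k|^2)\,dx\Big)^{1/2}.
\end{equation}
Fix $\delta$ with $C\sqrt\delta\le1/2$. Since $|\Sigma_k|\to0$, assertion (iii) follows.
\end{proof}

\begin{remark}\label{Rem plane}
Theorem~\ref{Th main} is false for $N=2$. Step 1 above is valid in the plane, so $W_f(\Id,y^0)<\infty$. Suppose that there were a sequence as in Step 4. Estimate \eqref{conc} does not depend on the dimension. By Fatou's lemma, there are two circles in $O$, centred at the origin and with $\Sigma$ between them, such that a subsequence of $y_k$ is bounded in $H^1$ of both circles. On these circles it converges to $t_0$ uniformly. By the weak maximum principle it converges uniformly on $\Sigma$ as well. So $\Sigma_k$ is a null set for large $k$, which contradicts \eqref{conc}. Hence $\mathcal C_f(\Id,y^0)=+\infty$.
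\end{remark}

\end{document}
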